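\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Pro}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumpt}{Assumption}
\newtheorem{Theorem}{Theorem}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\Large\bf A short proof of asymptotic normality for wavelet-based inverse regression, with a corrected variance}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We give a short proof that the wavelet estimator of Nkou and Nkiet for the covariance matrix of a conditional expectation is asymptotically normal. The proof rests on a second moment bound for the empirical wavelet coefficients and on a pointwise inequality. It uses neither empirical process theory nor $U$-statistics, and it dispenses with one of the original hypotheses. The limiting variance in the original statement is incorrect: we obtain the right one, and we give an example, satisfying all the hypotheses of that statement, in which the two differ.

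\section{Introduction}\label{intro}

A regression with many explanatory variables becomes tractable when the response depends on them only through a few linear combinations. Li \cite{Li} formalized this by the model
\begin{equation}\label{model}
Y=F(\beta_1^TX,\dots,\beta_N^TX,\varepsilon),
\end{equation}
where $Y$ is real, $X$ takes values in $\R^d$, $N<d$, the link $F$ is unspecified and the noise $\varepsilon$ is independent of $X$. The span of the $\beta_j$'s is the effective dimension reduction (EDR) space. For a standardized $X$, and under suitable conditions, it is recovered from the leading eigenvectors of the covariance matrix $\Lambda$ of $\E(X\vert Y)$. This matrix was estimated by slicing in \cite{Li}, by kernel smoothing in Zhu and Fang \cite{ZF} (see also \cite{LMS}), and by linear wavelet smoothing in Nkou and Nkiet \cite{NK}.

The main theorem of \cite{NK} states that the wavelet estimator $\widehat\Lambda_n$ is asymptotically normal at the rate $\sqrt n$. Its proof follows the plan of \cite{ZF} and goes through three propositions and ten lemmas. It uses Vapnik--Chervonenkis classes, Talagrand's inequality and an approximation by $U$-statistics, and it refers to \cite{ZF} for several steps. We know of no other proof for this estimator. The limit theorems of Doksum and Samarov \cite{DS}, Da Veiga, Loubes and Sol\'{\i}s \cite{DLS} and Dette and Han \cite{DH} are closely related, but they concern other estimators, and they rely on a truncation of the target or on splitting the sample.

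The proof given here has two steps. A deterministic inequality linearizes the estimator, including its truncated denominator. The linear term is then an inner product of two vectors of empirical wavelet coefficients, and centering one of them yields an i.i.d.\ sum. The remainders of both steps are controlled by the Cauchy--Schwarz inequality and a single variance bound, inequality (\ref{key}) below. The estimator and the range of the tuning parameters are those of \cite{NK}, no hypothesis is added, and the Lipschitz condition on the regression functions is removed.

One part of the statement has to be changed: \emph{the variance formula printed in \cite{NK} is false in general}, because a factor $2$ is lost in the $U$-statistic approximation. We prove the theorem with the correct variance, and we disprove the printed formula.

The influence function that we obtain is the known efficient one for this functional; see \cite{DS} and \cite[Proposition 3.3]{KLNR} for the scalar case, and \cite{DLS} for the matrix case. Linearizing a plug-in estimator and then moving the smoother onto the weight function is a classical scheme, set out by Newey and McFadden \cite[Section 8]{NM}, who use a projection lemma for $V$-statistics to carry it out. Bounding a uniform error through the Euclidean norm of the coefficients is a standard device for series estimators \cite{Newey}. Our observation is that this device also replaces the projection lemma, and that together with Lemma \ref{pointwise} it covers the whole range of parameters of \cite{NK}.

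Section \ref{estimator} recalls the estimator, and Section \ref{results} contains the hypotheses and the theorems. The two variances are compared in Section \ref{example}. The theorems are proved in Section \ref{proofs}, which uses no result of \cite{NK} or \cite{ZF}.

\section{The wavelet-based estimator}\label{estimator}

Throughout, $Y$ has a density $f$ that is positive on $\R$. We write
\[
R(y)=(R_1(y),\dots,R_d(y))^T=\E(X\vert Y=y),\qquad g_j=R_jf,
\]
and
\[
\Lambda=\E\left[R(Y)R(Y)^T\right].
\]
This is the matrix used in the proofs of \cite{NK}. It is the covariance matrix of $\E(X\vert Y)$ when $\E(X)=0$, as is implicit there; our arguments do not require $X$ to be centered.

Let $\varphi$ be the father wavelet of an orthonormal multiresolution analysis of $L^2(\R)$. Given resolution levels $j_n$, put $h_n=2^{-j_n}$ and
\[
K(x,y)=\sum_{k\in\Z}\varphi(x-k)\varphi(y-k),\qquad
K_n(x,y)=\frac1{h_n}K\left(\frac x{h_n},\frac y{h_n}\right).
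\]
From independent copies $(X^{(i)},Y_i)$, $1\leqslant i\leqslant n$, of $(X,Y)$, the functions $f$ and $g_j$ are estimated by
\begin{equation}\label{fg}
\widehat f_n(y)=\frac1n\sum_{i=1}^nK_n(y,Y_i),\qquad
\widehat g_{j,n}(y)=\frac1n\sum_{i=1}^nX^{(i)}_jK_n(y,Y_i).
\end{equation}
With truncation levels $b_n>0$, the estimators of $R$ and $\Lambda$ are
\[
\widehat R_n(y)=\frac{(\widehat g_{1,n}(y),\dots,\widehat g_{d,n}(y))^T}{\max(\widehat f_n(y),b_n)},\qquad
\widehat\Lambda_n=\frac1n\sum_{i=1}^n\widehat R_n(Y_i)\widehat R_n(Y_i)^T.
\]
From now on, $\beta_j$ and $\widehat\beta_j$ are unit eigenvectors of $\Lambda$ and $\widehat\Lambda_n$ for their $j$-th largest eigenvalues $\lambda_j$ and $\widehat\lambda_j$, with signs such that $\beta_j^T\widehat\beta_j\geqslant0$.

\begin{Remark}
In \cite{NK} the estimators are written both in the form (\ref{fg}) and as wavelet series with details up to level $j_n$ inclusive. The series are equal to (\ref{fg}) with $h_n=2^{-j_n-1}$. Only the order of magnitude of $h_n$ matters below, so both versions are covered.
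\end{Remark}

\section{Assumptions and main results}\label{results}

We write $a_n\asymp a_n'$ when $a_n/a_n'$ stays between two positive constants for large $n$.

\begin{Assumpt}\label{A1}
There is a constant $G$ with $\Vert X\Vert\leqslant G$.
\end{Assumpt}

\begin{Assumpt}\label{A2}
Each $p\in\{f,g_1,\dots,g_d\}$ has three derivatives, and there are $c>0$ and a neighborhood $U$ of $0$ such that $\vert p^{(3)}(y+t)-p^{(3)}(y)\vert\leqslant c\vert t\vert$ for all $y\in\R$ and $t\in U$.
\end{Assumpt}

\begin{Assumpt}\label{A3}
The function $\varphi$ is bounded with compact support, and $\vert K(x,y)\vert\leqslant\Phi(x-y)$ for a bounded function $\Phi$ with compact support. Moreover, $\int K(x,y)(y-x)^k\,dy=0$ for $x\in\R$ and $k=1,2,3$.
\end{Assumpt}

\begin{Assumpt}\label{A4}
$h_n\asymp n^{-c_1}$ and $b_n\asymp n^{-c_2}$, with $c_2>0$ and $1/8+c_2/4<c_1<1/4-c_2$.
\end{Assumpt}

\begin{Assumpt}\label{A5}
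$\sqrt n\,\E\left[\Vert R(Y)\Vert^2\ind_{\{f(Y)\leqslant b_n\}}\right]\rightarrow0$.
\end{Assumpt}

\begin{Assumpt}\label{A6}
The eigenvalues of $\Lambda$ are simple.
\end{Assumpt}

\begin{Remark}
Assumptions \ref{A1} to \ref{A5} follow from Assumptions 1, 2 and 4 to 7 of \cite{NK}. Assumption 3 of that paper, the Lipschitz condition on $R$, is not needed. In its Assumption 2, the term $p^{(3)}(y)$ is misprinted as $p^{(3)}(t)$, which would force $f^{(3)}$ to be constant; we have stated the condition that its proofs use.
\end{Remark}

\begin{Remark}\label{mass}
We shall use the standard fact that $\kappa(x)=\int K(x,y)\,dy$ equals $1$ almost everywhere. To see it, note that for large $j$ the projection of $\ind_{[-1,2]}$ at resolution $j$ coincides with $\kappa(2^jx)$ on $[0,1]$. These projections converge to $\ind_{[-1,2]}$ in $L^2$, and $\kappa$ has period $1$, so that $\int_0^1(\kappa(x)-1)^2dx=\int_0^1(\kappa(2^jx)-1)^2dx\rightarrow0$.
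\end{Remark}

The limit is described by the symmetric matrix
\[
\Psi(x,y)=xR(y)^T+R(y)x^T-R(y)R(y)^T,
\]
which satisfies $\E[\Psi(X,Y)]=\Lambda$.

\begin{Theorem}\label{T1}
If Assumptions \ref{A1} to \ref{A5} hold, then
\begin{equation}\label{expansion}
\sqrt n\left(\widehat\Lambda_n-\Lambda\right)=\frac1{\sqrt n}\sum_{i=1}^n\left(\Psi(X^{(i)},Y_i)-\Lambda\right)+o_p(1).
\end{equation}
Consequently $\sqrt n(\widehat\Lambda_n-\Lambda)$ converges in distribution to a centered Gaussian matrix $\mathcal H$. For every $d\times d$ matrix $A=(a_{k\ell})$, the variance of $\tr(A^T\mathcal H)$ is
\begin{equation}\label{sigma}
\sigma_A^2=\Var\bigg(\sum_{k,\ell=1}^da_{k\ell}\Big(X_\ell R_k(Y)+X_kR_\ell(Y)-R_k(Y)R_\ell(Y)\Big)\bigg).
\end{equation}
\end{Theorem}

The limit law of the estimated directions follows. The next statement replaces Theorem 2 of \cite{NK}.

\begin{Theorem}\label{T2}
If Assumptions \ref{A1} to \ref{A6} hold, then for each $j$ the vector $\sqrt n(\widehat\beta_j-\beta_j)$ converges in distribution to $\mathcal N(0,\Sigma_j)$, where $\Sigma_j$ is the covariance matrix of
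\[
\mathcal W_j=\sum_{s\neq j}\frac{\beta_s^T\Psi(X,Y)\beta_j}{\lambda_j-\lambda_s}\,\beta_s.
\]
\end{Theorem}

\section{Comparison of the variances}\label{example}

In place of (\ref{sigma}), Theorem 1 of \cite{NK} gives the variance
\[
\tau_A^2=\Var\bigg(\sum_{k,\ell=1}^d\frac{a_{k\ell}}2\Big(X_\ell R_k(Y)+X_kR_\ell(Y)\Big)\bigg).
\]
Write $R=R(Y)$, $\eta=X-R$ and $S=(A+A^T)/2$. Then
\[
\sigma_A^2=\Var\left(R^TSR+2R^TS\eta\right),\qquad
\tau_A^2=\Var\left(R^TSR+R^TS\eta\right).
\]
Since $\E(\eta\vert Y)=0$, the variables $R^TSR$ and $R^TS\eta$ are uncorrelated, and
\[
\sigma_A^2-\tau_A^2=3\,\E\left[(R^TS\eta)^2\right].
\]
The two formulas therefore agree only when $R^TS\eta=0$ almost surely.

\bigskip

\noindent\textbf{Example.} Let $Y,\eta_1,\eta_2$ be independent, with $Y$ standard normal and $\eta_1,\eta_2$ uniform on $[-1,1]$. Let $m$ be a nonzero odd $C^\infty$ function supported in $[-1,1]$, and put
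\[
X=\left(m(Y)+\eta_1,\ \eta_2\right)^T.
\]
Then $X$ is bounded and centered, $(X,Y)$ has a density, and $R=(m,0)^T$ is Lipschitz. The functions $f$, $g_1=mf$ and $g_2=0$ are square integrable and have bounded fourth derivatives. The function $R\,\ind_{\{f\leqslant a\}}$ vanishes as soon as $a<f(1)$. Take $c_1=1/6$, $c_2=1/20$ and the Daubechies wavelets with four vanishing moments, which are continuous and compactly supported, and whose kernel $K$ reproduces cubic polynomials \cite{Daub,HKPT}. All the hypotheses of Theorem 1 of \cite{NK} are then satisfied. So is the model (\ref{model}), with $N=1$ and $\beta_1=(1,0)^T$: take for $\varepsilon$ the conditional distribution function of $Y$ given $X_1$, evaluated at $Y$, and for $F$ the conditional quantile function. For $A=\mathrm{diag}(1,0)$ we find
\[
\sigma_A^2=\Var\left(m^2(Y)\right)+\tfrac43\,\E\left[m^2(Y)\right],\qquad
\tau_A^2=\Var\left(m^2(Y)\right)+\tfrac13\,\E\left[m^2(Y)\right].
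\]
By Theorem \ref{T1}, the printed formula fails in this example.

\bigskip

The discrepancy can be traced to equation (10) of \cite{NK}. The linear part of a $U$-statistic of order two is twice the average of its first projection, and this factor is missing there. If the leading terms in Lemmas 5.7 and 5.8 of \cite{NK} are doubled, the three contributions computed in that paper add up to
\[
R_kR_\ell+\left(2R_kR_\ell+X_\ell R_k+X_kR_\ell\right)-4R_kR_\ell,
\]
which is the $(k,\ell)$ entry of $\Psi(X,Y)$.

\section{Proofs}\label{proofs}

Assumptions \ref{A1} to \ref{A5} are in force, and $n$ is large. We drop the index $n$ from $h_n$, $b_n$ and $\widehat f_n$. Assumption \ref{A4} gives
\begin{equation}\label{rates}
h^4/b=o(n^{-1/2}),\qquad 1/(hb)=o(n^{1/4}).
\end{equation}
A symmetric matrix is determined by its quadratic form, so we fix $u\in\R^d$ and work with
\[
Z=u^TX,\quad r=u^TR,\quad g=rf,\quad \widehat g=\sum_{j=1}^du_j\widehat g_{j,n},\quad \widehat r=\frac{\widehat g}{\max(\widehat f,b)}.
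\]
The variable $Z$ is bounded, and the function $r=g/f$ is bounded and continuous. The letter $C$ denotes constants that depend neither on $n$, nor on $y$, nor on the sample.

For a function $W$ of $(X,Y)$, put
\[
\Pn[W]=\frac1n\sum_{i=1}^nW(X^{(i)},Y_i),\qquad \nu_n[W]=\Pn[W]-\E[W].
\]
Inside these brackets a function of $y$ stands for its value at $Y$; for instance, $u^T\widehat\Lambda_nu=\Pn[\widehat r^{\,2}]$. We apply $\nu_n$ only to functions that do not depend on the sample.

By Assumption \ref{A3} and Remark \ref{mass},
\begin{equation}\label{kernel}
\begin{gathered}
\int K_n(y,x)\,dx=1,\qquad \int\vert K_n(y,x)\vert\,dx\leqslant C,\\
K_n(y,x)=0\quad\text{if }\vert x-y\vert>Ch.
\end{gathered}
\end{equation}
The first equality holds for all $n$ when $y$ is outside a fixed null set. Almost surely this set contains none of $Y,Y_1,Y_2,\dots$, and we let $y$ range over its complement.

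\subsection{The errors of $\widehat f$ and $\widehat g$}

Consider the vector $e(y)=\left(h^{-1/2}\varphi(y/h-k)\right)_{k\in\Z}$ of $\ell^2(\Z)$. It satisfies
\[
\langle e(x),e(y)\rangle=K_n(x,y),\qquad \Vert e(y)\Vert^2=K_n(y,y)\leqslant\Phi(0)/h.
\]
For a bounded function $W$ of $(X,Y)$, let $\xi(W)=\nu_n[We]$ be the vector of its centered empirical coefficients. Adding the variances of the coordinates, we get
\begin{equation}\label{key}
\E\Vert\xi(W)\Vert^2\leqslant\frac1n\,\E\left[W^2\Vert e(Y)\Vert^2\right]\leqslant\frac{\Phi(0)\Vert W\Vert_\infty^2}{nh}.
\end{equation}
In what follows, $(V,p,\widehat p\,)$ is either $(1,f,\widehat f\,)$ or $(Z,g,\widehat g\,)$.

\begin{Pro}\label{errors}
We have
\begin{equation}\label{repr}
\sup_y\left\vert\widehat p(y)-p(y)-\langle\xi(V),e(y)\rangle\right\vert\leqslant Ch^4.
\end{equation}
Moreover, $\Delta=\sup_y\vert\widehat f(y)-f(y)\vert+\sup_y\vert\widehat g(y)-g(y)\vert$ satisfies $\Delta/b=o_p(n^{-1/4})$.
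\end{Pro}

\noindent\textit{Proof.} Since $\widehat p(y)=\langle\Pn[Ve],e(y)\rangle$, we have
\[
\widehat p(y)-\langle\xi(V),e(y)\rangle=\E[VK_n(y,Y)]=\int K_n(y,x)p(x)\,dx.
\]
Replace $p$ in this integral by its Taylor polynomial of degree $3$ at $y$. By Assumption \ref{A2} and (\ref{kernel}), the integral changes by at most $Ch^4$. By Assumption \ref{A3} and (\ref{kernel}), it becomes $p(y)$. This proves (\ref{repr}). The Cauchy--Schwarz inequality and (\ref{key}) now give
\[
\Delta\leqslant Ch^4+Ch^{-1/2}\left(\Vert\xi(1)\Vert+\Vert\xi(Z)\Vert\right)=O_p\left(h^4+\frac1{h\sqrt n}\right),
\]
and the second claim follows from (\ref{rates}).
\hfill$\square$

\subsection{Preliminary lemmas}

The first lemma linearizes $\widehat r^{\,2}$. Put
\[
D=\widehat g-r\widehat f=(\widehat g-g)-r(\widehat f-f).
\]

\begin{Lemma}\label{pointwise}
If $\Delta\leqslant b$, then at every point $y$,
\[
\left\vert\widehat r^{\,2}-r^2-\frac{2rD}f\,\ind_{\{f>2b\}}\right\vert\leqslant C\,\frac{\Delta^2}{b^2}+r^2\ind_{\{f\leqslant2b\}}.
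\]
\end{Lemma}

\noindent\textit{Proof.} Note that $\vert D\vert\leqslant C\Delta$. Where $f>2b$ we have $\widehat f>b$, so that $\widehat r=r+D/\widehat f$ and
\[
\left\vert\widehat r^{\,2}-r^2-\frac{2rD}f\right\vert=\left\vert\frac{D^2}{\widehat f^{\,2}}-\frac{2rD(\widehat f-f)}{f\widehat f}\right\vert\leqslant C\,\frac{\Delta^2}{b^2}.
\]
Where $f\leqslant2b$, we use $\widehat f\geqslant-b$, which gives $\vert\widehat f\vert\leqslant\max(\widehat f,b)$. As $\widehat g=r\widehat f+D$, it follows that $\vert\widehat r\vert\leqslant\vert r\vert+\vert D\vert/b$. Hence $-r^2\leqslant\widehat r^{\,2}-r^2\leqslant r^2+2D^2/b^2$.
\hfill$\square$

\bigskip

The second lemma turns the linear term into an i.i.d.\ sum.

\begin{Lemma}\label{linear}
Let $q:\R\rightarrow\R$ be bounded and continuous, and let $w=(q/f)\ind_{\{f>2b\}}$. Then
\[
\Pn[w(\widehat p-p)]=\nu_n[Vq]+o_p(n^{-1/2}).
\]
\end{Lemma}

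\noindent\textit{Proof.} Define the nonrandom function
\[
q_n(y)=\langle e(y),\E[we]\rangle=\int_{\{f>2b\}}K_n(y,x)q(x)\,dx.
\]
Using (\ref{repr}) and $\vert w\vert\leqslant C/b$, and then $\Pn[we]=\E[we]+\xi(w)$, we obtain
\begin{align*}
\Pn[w(\widehat p-p)]&=\langle\xi(V),\Pn[we]\rangle+O(h^4/b)\\
&=\nu_n[Vq_n]+\langle\xi(V),\xi(w)\rangle+O(h^4/b).
\end{align*}
By the Cauchy--Schwarz inequality and (\ref{key}), $\E\vert\langle\xi(V),\xi(w)\rangle\vert\leqslant C/(nhb)$. So the last two terms are $o_p(n^{-1/2})$, by (\ref{rates}).

It remains to replace $q_n$ by $q$. Fix $y$. Since $f$ is continuous and $f(y)>0$, the interval $[y-Ch,y+Ch]$ lies in $\{f>2b\}$ for large $n$. Then (\ref{kernel}) gives
\[
\vert q_n(y)-q(y)\vert\leqslant C\sup_{\vert x-y\vert\leqslant Ch}\vert q(x)-q(y)\vert\longrightarrow0.
\]
Also $\vert q_n\vert\leqslant C$ by (\ref{kernel}). By dominated convergence,
\[
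n\,\E\left[\left(\nu_n[V(q_n-q)]\right)^2\right]\leqslant\E\left[V^2(q_n(Y)-q(Y))^2\right]\longrightarrow0,
\]
which completes the proof.
\hfill$\square$

\subsection{Proof of Theorem \ref{T1}}

We first check that Assumption \ref{A5} also holds at the level $2b_n$. Since $b_n\asymp n^{-c_2}$ with $c_2>0$, there is $\delta>0$ such that $2b_n\leqslant b_{\lfloor\delta n\rfloor}$ for large $n$. Assumption \ref{A5} at the index $\lfloor\delta n\rfloor$ then gives $\E[r^2\ind_{\{f\leqslant2b\}}]=o(n^{-1/2})$. By Markov's inequality,
\[
\Pn[r^2\ind_{\{f\leqslant2b\}}]=o_p(n^{-1/2}).
\]
By Proposition \ref{errors}, $\Delta^2/b^2=o_p(n^{-1/2})$; in particular $\Delta\leqslant b$ with probability tending to one. Averaging Lemma \ref{pointwise} over $Y_1,\dots,Y_n$, we get
\[
\Pn[\widehat r^{\,2}-r^2]=2\,\Pn\Big[\frac rf\ind_{\{f>2b\}}(\widehat g-g)\Big]-2\,\Pn\Big[\frac{r^2}f\ind_{\{f>2b\}}(\widehat f-f)\Big]+o_p(n^{-1/2}).
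\]
We apply Lemma \ref{linear} to the first term with $(V,q)=(Z,r)$, and to the second with $(V,q)=(1,r^2)$. Since $\Pn[r^2]=u^T\Lambda u+\nu_n[r^2]$, this yields
\begin{align*}
u^T(\widehat\Lambda_n-\Lambda)u&=\nu_n[r^2]+2\nu_n[Zr]-2\nu_n[r^2]+o_p(n^{-1/2})\\
&=u^T\nu_n[\Psi]\,u+o_p(n^{-1/2}).
\end{align*}
Both matrices are symmetric, so taking for $u$ the coordinate vectors and their pairwise sums gives (\ref{expansion}). The matrices $\Psi(X^{(i)},Y_i)$ are i.i.d.\ and bounded, with mean $\Lambda$. The central limit theorem and Slutsky's lemma give the Gaussian limit, with $\Var(\tr(A^T\mathcal H))=\Var(\tr(A^T\Psi(X,Y)))$, which is (\ref{sigma}).
\hfill$\square$

\subsection{Proof of Theorem \ref{T2}}

This is the usual perturbation argument. By Theorem \ref{T1}, $\mathcal H_n=\sqrt n(\widehat\Lambda_n-\Lambda)$ is $O_p(1)$. Weyl's inequality $\vert\widehat\lambda_j-\lambda_j\vert\leqslant\Vert\widehat\Lambda_n-\Lambda\Vert_{\mathrm{op}}$ shows that $\widehat\lambda_j\rightarrow\lambda_j$ in probability. For $s\neq j$, the eigenvalue equations give
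\begin{equation}\label{eigen}
(\widehat\lambda_j-\lambda_s)\sqrt n\,\beta_s^T\widehat\beta_j=\beta_s^T\mathcal H_n\widehat\beta_j.
\end{equation}
As $\lambda_s\neq\lambda_j$, we deduce that $\beta_s^T\widehat\beta_j=O_p(n^{-1/2})$, and then that
\[
0\leqslant1-\beta_j^T\widehat\beta_j\leqslant1-(\beta_j^T\widehat\beta_j)^2=\sum_{s\neq j}(\beta_s^T\widehat\beta_j)^2=O_p(n^{-1}).
\]
In particular $\widehat\beta_j\rightarrow\beta_j$ in probability. Expanding $\widehat\beta_j-\beta_j$ in the basis $(\beta_s)$, and using (\ref{eigen}) and (\ref{expansion}), we obtain
\[
\sqrt n(\widehat\beta_j-\beta_j)=\sum_{s\neq j}\frac{\beta_s^T\mathcal H_n\beta_j}{\lambda_j-\lambda_s}\,\beta_s+o_p(1)=\sqrt n\,\nu_n[\mathcal W_j]+o_p(1).
\]
The central limit theorem finishes the proof.
\hfill$\square$

\end{document}
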